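# The spectrum of a noisy network is a smooth image of the GOE spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigengap-ratio tests for the number of communities take their critical values from the Gaussian Orthogonal Ensemble (GOE). This practice has been justified in the limit, for a bounded number of eigenvalues, under a model for the edges. We show that an exact identity lies behind it. Take any deterministic symmetric matrix and a band of its eigenvalues that is separated from the rest of the spectrum and has no thinly populated part. Add GOE noise, which may be polynomially small. With overwhelming probability, all eigenvalues in the band are then the values of one smooth increasing function at the eigenvalues of a suitably coupled GOE matrix. There is no error term, both edges are included, and the other eigenvalues are arbitrary. For weighted block models with smooth weights and heterogeneous variances, the identity holds without added noise. As an application, a randomized eigengap-ratio test is valid for sparse networks, dependent edges and a diverging number of communities. The proof transports the eigenvalues along their conditional mean velocity, whose divided differences are expectations of cyclic products of eigenvector overlaps.

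*Keywords:* network data, number of communities, eigengap ratio, transport map, deformed GOE, Wigner-type matrix

## 1 Introduction

Block models describe a network on $n$ nodes by a symmetric adjacency matrix $A$ whose edge means form a matrix $P$ of low rank. The stochastic block model and its degree-corrected and mixed membership versions are all of this kind, and the rank $\mathsf K$ is the number of communities. To test $\mathbf H_0:\mathsf K=\mathsf K_0$ against $\mathbf H_1:\mathsf K_0<\mathsf K\le \mathsf K_{\max}$, Wu, Ding, Zhang, Lan and Tsai (2026) use the ratio

$$
\mathbb T(A)=\frac{\lambda_{\mathsf K_0+1}(A)-\lambda_{\mathsf K_{\max}+1}(A)}{\lambda_{\mathsf K_{\max}+1}(A)-\lambda_{\mathsf K_{\max}+2}(A)},\tag{1.1}
$$

where the eigenvalues are in decreasing order. They calibrate it with a GOE matrix. The idea is that the noise eigenvalues look locally like a shifted and rescaled GOE spectrum, and a ratio of gaps sees neither the shift nor the scale.

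We ask how far this idea goes: how much of the spectrum it describes, how accurately, and what must be assumed about the network. Section 1.1 reviews what is known, and Section 1.2 describes our answer.

### 1.1 Summary of existing literature

Tests for $\mathsf K$ based on the spectral edge include that of Lei (2016), and gap ratios were used for factor models by Onatski (2009). Wu et al. (2026) state a GOE limit for (1.1) when the edges are independent, $\mathsf K_{\max}-\mathsf K_0$ is bounded and $n^{1/3}\max_{ij}P_{ij}/\mathsf K^2\to\infty$. They leave sparser networks and dependent edges open.

Random matrix theory offers three kinds of comparison with the GOE. The first concerns finitely many eigenvalues near one energy. It is available for a general matrix plus GOE noise, even very small noise (Landon and Yau, 2017a,b), and for matrices with general variance profiles (Ajanki, Erdős and Krüger, 2017; Alt, Erdős, Krüger and Schröder, 2020). Bourgade and Huang (2026) give a recent route to such local limits.

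The second couples all eigenvalues through Dyson Brownian motion. For generalized Wigner matrices with a Gaussian component of variance $t$, Bourgade (2022) matches the bulk gaps up to an error $n^{-2+\epsilon}/t$. Here both spectra follow the semicircle law.

The third constructs transport maps between joint eigenvalue laws. It applies to $\beta$-ensembles (Shcherbina, 2014; Bekerman, Figalli and Guionnet, 2015) and to several-matrix models with a small interaction (Figalli and Guionnet, 2016). These results are the closest to ours in form. They need an explicit eigenvalue density or a perturbative expansion of it, and a heterogeneous network has neither.

| Approach | General $A$, no small interaction | Non-semicircular density | Order $n$ eigenvalues jointly | Equality with high probability |
|---|:-:|:-:|:-:|:-:|
| Local universality | ✓ | ✓ | × | × |
| Dynamical coupling | × | × | ✓ | × |
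| Transport maps | × | ✓ | ✓ | ✓ |
| This paper | ✓ | ✓ | ✓ | ✓ |

*Table 1. Scope of the comparisons with the GOE cited above.*

### 1.2 An overview of our results

Let $W$ be a GOE matrix and $\sigma$ a noise level. Suppose that $N$ consecutive eigenvalues of $A$ form a band below $\mathsf K$ outliers. Under conditions that can be read off the spectrum of $A$, we construct the eigenvalues $\mu_1\ge\dots\ge\mu_N$ of an $N\times N$ GOE matrix and a random smooth increasing function $\Psi$ such that

$$
\lambda_{\mathsf K+i}(A+\sigma W)=\sigma\,\Psi(\mu_i)\qquad\text{for every }1\le i\le N.\tag{1.2}
$$

The network therefore affects the band only through a smooth change of coordinates, and one GOE spectrum calibrates all its local gap ratios at once. Since $A$ is deterministic, no model for the edges is involved.

To prove (1.2), we deform $A$ along a path $A_s$ that contracts the band to a point and sends the other eigenvalues to infinity. We move the eigenvalues $\lambda$ of $A_s+W$ with their conditional mean velocity $v_i=\mathbb E(u_i^\top\dot A_su_i\mid\lambda)$, where $u_i$ are the eigenvectors. This motion has the correct law at every time. The difficulty is to show that $v_i$ is a smooth function of $\lambda_i$ down to the scale of single gaps. Its divided differences satisfy

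$$
v[i_0,\dots,i_m]=n^m\,\mathbb E\big\{(u_{i_m}^\top\dot A_su_{i_0})(u_{i_0}^\top A_su_{i_1})\cdots(u_{i_{m-1}}^\top A_su_{i_m})\,\big|\,\lambda\big\}.
$$

Averaging over some of the indices turns the right side into a product of compressions of $A_s$ to a spectral window. Each compression is nearly scalar, and each gains a small power of $n$. Estimates at almost macroscopic scales thus control all smaller scales.

The flow is a variant of the heat-flow transport of Kim and Milman (2012). Cyclic products of overlaps appear in work on eigenstate thermalization by Foini and Kurchan (2019). Our bound on the compressions combines a Fock space computation, in the spirit of Lehner (1999), with the results of Bandeira, Boedihardjo and van Handel (2023).

Section 2 describes the test, Section 3 states the theorems and Section 4 concludes. All proofs are in the supplementary material.

## 2 A randomized eigengap-ratio test

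Throughout, $W$ is an $n\times n$ symmetric matrix with independent entries $W_{ij}\sim\mathcal N(0,(1+\delta_{ij})/n)$ for $i\le j$. We write $\mu_1^{(N)}\ge\dots\ge\mu_N^{(N)}$ for the eigenvalues of such a matrix in dimension $N$. Put $\mathsf m=\mathsf K_{\max}-\mathsf K_0+2\ge3$ and

$$
\mathbb T_W=\frac{\mu^{(n)}_1-\mu^{(n)}_{\mathsf m-1}}{\mu^{(n)}_{\mathsf m-1}-\mu^{(n)}_{\mathsf m}}.
$$

> **Algorithm 1.**
> **Input:** $A$, $\mathsf K_0$, $\mathsf K_{\max}$, a noise level $\sigma>0$ and a level $\alpha$.
> 1. **Statistic.** Draw $W$ independently of $A$ and compute $\mathbb T_\sigma=\mathbb T(A+\sigma W)$.
> 2. **Calibration.** Let $c_\alpha$ be the upper $\alpha$-quantile of $\mathbb T_W$.
>
> **Output:** Reject $\mathbf H_0$ if $\mathbb T_\sigma>c_\alpha$.

**Remark 1.** The case $\sigma=0$ is the test of Wu et al. (2026). Randomization costs one parameter, and in return the guarantees hold conditionally on $A$. In particular, $\sigma$ and $\mathsf K_{\max}$ may depend on $A$. A natural choice of $\sigma$ is a small multiple of the square root of the average degree.

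## 3 Theoretical justification

An event holds *with overwhelming probability* if, for every $D>0$, its probability is at least $1-n^{-D}$ for all large $n$, uniformly over the matrices considered.

Fix $\epsilon\in(0,1)$ and an integer $r\ge2$. We call $(x_i)$ a *smooth image* of $(y_i)$ if some $C^r$ function $\Psi$ on the convex hull of the $y_i$ satisfies

$$
x_i=\Psi(y_i)\ \text{ for all } i,\qquad \Psi'\ge n^{-\epsilon},\qquad |\Psi^{(j)}|\le n^{\epsilon}\quad(1\le j\le r).\tag{3.1}
$$

### 3.1 The joint distribution of the eigenvalues

Let $A$ be real symmetric with eigenvalues $a_1\ge\dots\ge a_n$, and set $a_0=\infty$ and $a_{n+1}=-\infty$. Given a resolution $\ell\in(0,1/3]$, call a point $x$ *crowded* if at least $6\ell^2n$ eigenvalues of $A$ lie within $\ell\sigma$ of $x$. We use two conditions.

- **(C1)** The point $a_{\mathsf K+1}$ is crowded, and $a_{\mathsf K}-a_{\mathsf K+1}\ge10\sigma$.
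- **(C2)** The interval $[a_{\mathsf K+N},a_{\mathsf K+1}]$ has length at most $\sigma/\ell$, all its points are crowded, and $a_{\mathsf K+N}-a_{\mathsf K+N+1}\ge10\sigma$.

Let $\rho$ be the free convolution of the empirical spectral distribution of $A/\sigma$ with the semicircle law. We also write $\rho$ for its density.

**Theorem 1.** *There is $c=c(\epsilon,r)>0$ with the following property. Let $\ell\ge n^{-c}$, let $A$ be deterministic, and put $x_i=\lambda_i(A+\sigma W)/\sigma$. In each case below, $W$ can be coupled with a GOE spectrum so that the conclusion holds with overwhelming probability.*

*(i) (Edge.) Under (C1), with $M=\lfloor\ell^4n/10\rfloor$, the family $(x_{\mathsf K+i})_{1\le i\le M}$ is a smooth image of $(\mu_i^{(n)})_{1\le i\le M}$.*

*(ii) (Whole band.) Under (C1) and (C2), the family $(x_{\mathsf K+i})_{1\le i\le N}$ is a smooth image of $(\mu_i^{(N)})_{1\le i\le N}$.*

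*(iii) (Bulk.) Assume only that $a_1-a_n\le\sigma/\ell$. Let $\mathcal E$ be an interval of length at least $\ell$ on which $\rho\ge\ell$. Put $p_1=\rho((\sup\mathcal E,\infty))$, $p_2=p_1+\rho(\mathcal E)$ and $\mathcal I=\{i:p_1+n^{-1/8}\le i/n\le p_2-n^{-1/8}\}$. Then $(x_i)_{i\in\mathcal I}$ is a smooth image of $(\mu_i^{(n)})_{i\in\mathcal I}$.*

The function $\Psi$ is random. By (3.1), $\log\Psi'$ is $n^{2\epsilon}$-Lipschitz. Hence all ratios of consecutive gaps agree simultaneously with those of one GOE matrix. The relative error is $n^{-1+\mathrm O(\epsilon)}$ in the bulk and $n^{-2/3+\mathrm O(\epsilon)}$ at the edges, however small the gaps are.

**Remark 2.** Crowding is a mild requirement. Suppose the spectrum of $A/\sqrt d$ follows, down to a polynomially small scale, a density that is positive inside an interval and has square-root edges. Take $\sigma=\tau\sqrt d$ and $\ell=\tau^4$. The fraction of eigenvalues within $\ell\sigma$ of any point of the band is then at least of order $\tau^{15/2}$, which exceeds $6\ell^2$ for small $\tau$. So $\tau$ may be a small negative power of $n$.

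### 3.2 Weighted networks without added noise

Let $A=P+R$, where $P$ is deterministic and the $R_{ij}$, $i\le j$, are independent and centered. Assume the following, uniformly in $n,i,j$.

- **(W1)** All variances are bounded below, and $\operatorname{Var}R_{ij}=f(i/n,j/n)$ for $i<j$. Here $f$ is a fixed symmetric function, bounded away from zero and Lipschitz on each cell of a finite grid on $[0,1]^2$.
- **(W2)** $R_{ij}$ has a smooth density $p_{ij}$. For every $k$, $\mathbb E|R_{ij}|^k\le C_k$ and $|p_{ij}^{(k)}(x)|\le C_k(1+|x|)^{C_k}p_{ij}(x)$.
- **(W3)** $P$ has $\mathsf K$ positive and $\mathsf K'$ negative eigenvalues, all of modulus at least $5\sqrt{n\sup f}$. Moreover, $\mathsf K+\mathsf K'\le n^{1-\kappa}$ for a fixed $\kappa>0$.

Let $\rho_f$ be the limiting spectral density of $R/\sqrt n$.

**Theorem 2.** *Assume (W1)–(W3), fix $D>0$, and put $x_i=\lambda_i(A)/\sqrt n$. For large $n$, each of the following holds with probability at least $1-n^{-D}$ under a suitable coupling.*

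*(i) The family $(x_{\mathsf K+i})_{1\le i\le n^{1-\epsilon}}$ is a smooth image of $(\mu^{(n)}_i)_{1\le i\le n^{1-\epsilon}}$.*

*(ii) If $\{\rho_f>0\}$ is an interval and $N=n-\mathsf K-\mathsf K'$, then the entire non-outlier spectrum $(x_{\mathsf K+i})_{1\le i\le N}$ is a smooth image of $(\mu_i^{(N)})_{1\le i\le N}$.*

For $P=0$, part (ii) represents all $n$ eigenvalues of a smooth Wigner-type matrix through one GOE spectrum.

### 3.3 Analysis of the level and the power

**Theorem 3.** *There is $c=c(\epsilon)>0$ such that the following holds for every $D$ and all large $n$. Let $A$ be deterministic and satisfy (C1) with $\ell\ge n^{-c}$, and let $\mathsf m\le\ell^4n/10$.*

*(i) If $\mathsf K=\mathsf K_0$, then with $\Delta=n^\epsilon(\mathsf m/n)^{2/3}$ and for all $x>0$,*

$$
\mathbb P(\mathbb T_W>e^{\Delta}x)-n^{-D}\le\mathbb P(\mathbb T_\sigma>x)\le\mathbb P(\mathbb T_W>e^{-\Delta}x)+n^{-D}.
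$$

*(ii) If $\mathsf K_0<\mathsf K\le\mathsf K_{\max}$, then $\mathbb P(\mathbb T_\sigma\ge n^{2/3-\epsilon})\ge1-n^{-D}$.*

For a random network, (C1) follows from laws of large numbers alone.

**Corollary 1.** *Let $A=P+R$, where $P$ and $R$ are symmetric with an arbitrary joint law. Suppose $P$ has rank $\mathrm o(n)$ and exactly $\mathsf K$ positive eigenvalues. Let $\sigma=\tau\sqrt d$ with $\tau>0$ fixed and $d=d_n$ deterministic. Assume that:*

*(a) in probability, the spectral distribution of $R/\sqrt d$ tends to a law $\nu$, and $\lambda_1(R)/\sqrt d\to E_+=\max\operatorname{supp}\nu$;*

*(b) $\nu([E_+-y,E_+])/y^2\to\infty$ as $y\downarrow0$;*

*(c) $\lambda_{\mathsf K}(P)\ge2\|R\|+10\sigma$ with probability tending to one.*

*If $\mathsf m$ is fixed, the rejection probability of Algorithm 1 tends to $\alpha$ under $\mathbf H_0$ and to one under $\mathbf H_1$.*

**Remark 3.** Suppose the edges are independent, $\max_{ij} P_{ij}=\mathrm O(d/n)$, the variances in each row sum to $(1+\mathrm o(1))d$, and $d\gg\log n$. Then $\nu$ is the semicircle law and $\|R\|/\sqrt d\to2$ (Benaych-Georges, Bordenave and Knowles, 2020). Under the signal assumption $\lambda_{\mathsf K}(P)\ge c_0d/\mathsf K$ of Wu et al. (2026), condition (c) holds once $d/\mathsf K^2$ exceeds a constant. Their condition for the unrandomized test is $d/\mathsf K^2\gg n^{2/3}$. Negative eigenvalues of $P$ are counted by applying the test to $-A$.

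## 4 Concluding remarks

GOE calibration of gap ratios comes from an exact representation of a whole band of eigenvalues. Once a little Gaussian noise is present, this representation needs only coarse information about the spectrum.

Three questions remain. First, for binary networks our theorems require the added noise, and we prove nothing about the case $\sigma=0$. Second, the exponent $c$ is small, so we do not reach the smallest noise levels allowed in local universality theorems. Third, our conditions exclude cusps and critical outliers, for which a different reference ensemble should be needed.

---

# Supplementary material

## S.1 Technical proofs

**Parameters.** Let $0<\theta\le1/(120(r+2))$ be a constant, to be fixed in Step V in terms of $\epsilon$ and $r$. Set

$$
\delta=n^{-\theta},\qquad L=\delta^{-r-2},\qquad k=\lceil 8(r+1)/\theta\rceil.
$$

We write $x\lesssim y$ if $x\le C\ell^{-C}y$ for some $C=C(\theta,r)$. The constant $c$ is chosen last. It is so small that each of the finitely many factors $C\ell^{-C}$ that occur is at most $\delta^{-1/100}$ for large $n$.

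**Free convolution.** Let $A$ be real diagonal, take $\sigma=1$, and write $\langle D\rangle=n^{-1}\operatorname{tr}D$. For $\omega\in\mathbb R$ define

$$
b=A-\omega,\qquad \beta=\inf\{y>0:\langle(b^2+y^2)^{-1}\rangle\le1\},\qquad q=(b^2+\beta^2)^{-1},\qquad E=\omega-\langle bq\rangle.
$$

Biane (1997) shows that $\beta$ is continuous, that $\omega\mapsto E$ is an increasing homeomorphism of $\mathbb R$, and that $\rho(E)=\beta/\pi$. Clearly $\beta\le1$ and $|E-\omega|\le1$. Also, $\beta=0$ when $\omega$ is at distance at least $1$ from the spectrum of $A$.

We regard these quantities as functions of $E$ as well, writing $\beta_E$ when needed, and put

$$
c_j=\langle b^jq^2\rangle,\qquad\Gamma=c_1^2+\beta^2c_0^2,\qquad\zeta_E=2\omega-E.
$$

Where $\langle q\rangle=1$, which includes the set $\{\beta>0\}$, we have $c_2+\beta^2c_0=1$ and $c_0\ge1$. Since $c_1^2\le c_0c_2$, we also have $\Gamma\le c_0\le\|q\|$. On $\{\beta>0\}$, differentiating $\langle q\rangle=1$ and then $E$ gives

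$$
\frac{d\beta^2}{d\omega}=\frac{2c_1}{c_0},\qquad\frac{dE}{d\omega}=\frac{2\Gamma}{c_0},\qquad\frac{d\beta^2}{dE}=\frac{c_1}{\Gamma}.\tag{S.1}
$$

A closed interval $\mathcal E\subset[-\ell^{-1}-2,2]$ of length at least $\ell^3$ is *regular for $A$* if, throughout $\mathcal E$,

$$
\langle q\rangle=1,\qquad\|q\|\le\ell^{-2},\qquad\Gamma\ge\ell^2,\qquad\beta^2\ge\tfrac12\ell^2\min\{1,\operatorname{dist}(E,\partial\mathcal E)\}.\tag{S.2}
$$

By (S.1), $\beta^2$ is $\ell^{-1}$-Lipschitz in $E$ on such an interval.

### S.1.1 Proof of Theorem 1

By orthogonal invariance, a shift and a rescaling, assume that $\sigma=1$, $A=\operatorname{diag}(a_1,\dots,a_n)$ and $a_{\mathsf K+1}=0$. In part (iii), put $\mathsf K=0$. Let $\mathcal I$ be the set of indices of the $x_i$ that appear in the conclusion.

There are five steps. Step I builds a path from $A+W$ to a GOE matrix, and Step II realizes it by a deterministic flow of eigenvalues. Step III shows that the eigenvalues stay near regular intervals. Step IV bounds the divided differences of the velocity, and Step V integrates these bounds. The lemmas are in Section S.1.5.

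**Step I.** Choose $J=\{\mathsf K+1,\dots,\mathsf K+N\}$ such that

$$
|a_i|\le\ell^{-1}\quad(i\in J),\qquad|a_i|\ge1\quad(i\notin J).\tag{S.3}
$$

In part (i), any such $J$ will do, for example $\{i:|a_i|\le1\}$. In part (ii), take the given band, and in part (iii), take all indices. In each case $\mathcal I\subset J$ and $|\mathcal I|\gtrsim n$.

For $0\le s<1$, let $A_s$ be diagonal with entries $(1-s)a_i$ for $i\in J$ and $a_i/(1-s)$ for $i\notin J$. These entries remain ordered. Put $X_s=A_s+W$ and $B_s=\dot A_s$.

As $s\uparrow1$, Weyl's inequality shows that $\lambda_i(X_s)$ stays bounded exactly for $i\in J$. By the Schur complement formula, these eigenvalues converge to those of the submatrix $W_{JJ}$. Its spectrum is distributed as $\sqrt{N/n}\,\mu^{(N)}$.

Let $\Pi^*$ be the spectral projection of $X_s$ for $\{x:|x|\le\ell^{-1}+3+\|W\|\}$. This set contains $\lambda_i(X_s)$ for every $i\in J$, and it contains $[-\ell^{-1}-3,3]$. We have $\|A_s\Pi^*\|\le\ell^{-1}+3+2\|W\|$, and (S.3) gives $|B_s|\le\ell^{-1}+A_s^2$. Therefore, for $|\zeta|\le\ell^{-1}+4$,

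$$
\|\Pi^*B_s\Pi^*\|+\|\Pi^*(A_s-\zeta)\Pi^*\|\le Z:=C\ell^{-2}(1+\|W\|)^2,\tag{S.4}
$$

where $C\ge1$ is absolute. All moments of $\|W\|$ are bounded uniformly in $n$.

**Step II.** The density of $X_s$ is proportional to $\exp\{-\frac n4\operatorname{tr}(X-A_s)^2\}$. Give its eigenvectors $u_1,\dots,u_n$ independent uniform signs. Conditionally on the eigenvalues $\lambda$, the eigenvector matrix then has density proportional to

$$
\exp\Big\{\frac n2\sum_i\lambda_i\,u_i^\top A_su_i\Big\}\tag{S.5}
$$

with respect to Haar measure on $O(n)$. Write $\mathbb E_\lambda$ for this conditional expectation, and define $v_i(s,\lambda)=\mathbb E_\lambda(u_i^\top B_su_i)$. For each $s_0<1$, formula (S.5) makes $v$ smooth, bounded and Lipschitz in $\lambda$ on $[0,s_0]\times\mathbb R^n$.

The map $s\mapsto\lambda_i(X_s)$ is locally Lipschitz. Its derivative is $u_i^\top B_su_i$ when the spectrum is simple, which holds almost surely for each $s$. Hence the law of $\lambda(X_s)$ solves the continuity equation with velocity $v$. Let

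$$
\dot\xi(s)=v(s,\xi(s)),\qquad\xi(0)=\lambda(X_0).
$$

A solution of the continuity equation with a bounded Lipschitz field is the image of its initial law under the flow (Ambrosio, Gigli and Savaré, 2008, Proposition 8.1.8). Thus

$$
\xi(s)\overset{d}{=}\lambda(X_s)\qquad(0\le s<1).\tag{S.6}
$$

By Lemma S.1, $(v_i-v_j)/(\lambda_i-\lambda_j)$ is bounded for $s\le s_0$, so the coordinates never collide. By (S.4), $\mathbb E\int_0^1|\dot\xi_i|\,ds<\infty$ for $i\in J$. The limits $\xi_i(1)$, $i\in J$, therefore exist almost surely. By Step I,

$$
\mu^{(N)}_i:=\sqrt{n/N}\,\xi_{\mathsf K+i}(1),\qquad1\le i\le N,
$$

is a GOE spectrum. This defines the coupling.

**Step III.** Let $\rho_s$ be the free convolution associated with $A_s$. We claim that there is a deterministic interval $\mathcal E_s$, regular for $A_s$, such that with overwhelming probability, uniformly in $s$,

$$
\operatorname{dist}(\lambda_i(X_s),\mathcal E_s)\le n^{-1/5}\qquad(i\in\mathcal I).\tag{S.7}
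$$

The path contracts the band and widens the gaps around it, so it preserves (C1) and (C2). In parts (i) and (ii), take the respective intervals from Lemma S.2, and work on the event of Lemma S.4(a,b).

In part (ii), Weyl's inequality places the eigenvalues indexed by $J$ within distance $3$ of the band of $A_s$. Lemma S.4(a) then gives (S.7).

In part (i), $\lambda_{\mathsf K}(X_s)\ge7$ and $\lambda_{\mathsf K+1}(X_s)\le3$, so $\lambda_{\mathsf K+1}(X_s)\le\max\mathcal E_s+n^{-1/5}$. Moreover, $\mathcal E_s$ contains at least $n(\ell^4/5-n^{-1/7})\ge M$ eigenvalues. This gives (S.7).

In part (iii), $B_s=-A$, and Lemma S.1 gives

$$
\frac{v_i-v_j}{\lambda_i-\lambda_j}=-n(1-s)\,\mathbb E_\lambda(u_i^\top Au_j)^2\le0.
$$

So every gap decreases along the flow. Apply this fact to $A\otimes I_h$ and let $h\to\infty$. The spectral distribution at time $s$ converges to $\rho_s$. Hence the distance between two quantiles of $\rho_s$, at levels where the quantile functions are continuous, is at most the corresponding distance for $\rho_0$.

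It follows that the upper quantile function of $\rho_s$ is $\ell^{-1}$-Lipschitz on $(p_1,p_2)$. Let $\mathcal E_s$ be the closure of its range there. Then $\rho_s\ge\ell$ on $\mathcal E_s$, and $\mathcal E_s$ has length at least $\pi(p_2-p_1)\ge\ell^3$. Since $\beta\ge\ell$ implies (S.2), the interval is regular. Lemma S.4(a,b) gives (S.7).

**Step IV.** Fix $s$, and write $A,B,\mathcal E$ for $A_s,B_s,\mathcal E_s$. Let $v[i_0,\dots,i_m]$ be the divided difference of the values $v_i$ at the nodes $\lambda_{i_0},\dots,\lambda_{i_m}$. Define

$$
\Lambda_s(\lambda)=\max\big\{|v[i_0,\dots,i_m]|:\ 0\le m\le r+1,\ i_0,\dots,i_m\in\mathcal I\text{ distinct}\big\}.
$$

We prove that for every fixed $p\ge1$ and all large $n$,

$$
\sup_{s<1}\|\Lambda_s(\lambda(X_s))\|_{L^p}\le\delta^{1/2}L.\tag{S.8}
$$

Lemma S.1 and (S.4) always give the crude bound $\Lambda_s\le\mathbb E_\lambda(nZ)^{r+2}$.

Let $\mathcal G\subset\mathcal E$ be a $\delta/4$-net with at most $n$ points. Let $\Omega_1$ be the event that (S.7) and the bound of Lemma S.4(b) hold. It depends only on $\lambda$. Let $\Omega$ be its intersection with the event of Lemma S.4(c).

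Suppose $\Omega_1$ holds and the nodes $\lambda_{i_0},\dots,\lambda_{i_m}$ have diameter at most $\delta/2$. They then lie in $[E-\delta,E+\delta]$ for some $E\in\mathcal G$. This window contains a subinterval of $\mathcal E$ of length $\delta$. Divide that subinterval into $2k$ equal pieces and keep every second piece.

On the middle third of each piece, (S.2) gives $\beta\gtrsim\sqrt\delta$. The Lipschitz bound gives $\beta_E\le\beta+\sqrt{\delta/\ell}$ there, so $\beta\gtrsim\beta_E+\sqrt\delta$. Let $\mathcal N_t$ consist of the indices, other than $i_0,\dots,i_m$, of the eigenvalues in the $t$-th retained piece. By Lemma S.4(b),

$$
|\mathcal N_t|\gtrsim n\delta(\beta_E+\sqrt\delta),\qquad1\le t\le k.\tag{S.9}
$$

For $\mathbf j\in\mathcal N_1\times\dots\times\mathcal N_k$, put $w_{\mathbf j}(z)=\prod_t(z-\lambda_{j_t})$. Let $g_{\mathbf j}$ be the polynomial of degree less than $k$ with $g_{\mathbf j}(\lambda_{j_t})=v_{j_t}$ for all $t$. Newton's formula reads $v_i=g_{\mathbf j}(\lambda_i)+w_{\mathbf j}(\lambda_i)\,v[i,\mathbf j]$. The Leibniz rule for divided differences then gives

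$$
v[i_0,\dots,i_m]=g_{\mathbf j}[i_0,\dots,i_m]+\sum_{h=0}^mw_{\mathbf j}[i_0,\dots,i_h]\;v[i_h,\dots,i_m,\mathbf j].\tag{S.10}
$$

For any polynomial $g$,

$$
g[i_0,\dots,i_h]=\frac1{2\pi\mathrm i}\oint_{|z-E|=2\delta}\frac{g(z)\,dz}{\prod_{t=0}^h(z-\lambda_{i_t})},\tag{S.11}
$$

and the kernel in this integral has total mass at most $2\delta^{-h}$. The nodes $\lambda_{j_t}$ are $\delta/(2k)$-separated. Lagrange's formula therefore gives $|g_{\mathbf j}|\le k(6k)^{k-1}\mathbb E_\lambda Z$ on the contour. So the first term of (S.10) is $\lesssim\delta^{-m}\mathbb E_\lambda Z$ in modulus.

For the remaining terms, insert (S.11) and average over $\mathbf j$. Put $\Pi_i=u_iu_i^\top$ and

$$
D_t(z)=\frac n{|\mathcal N_t|}\sum_{j\in\mathcal N_t}(z-\lambda_j)\Pi_j.
$$

By (S.9), $\|D_t(z)\|\lesssim(\beta_E+\sqrt\delta)^{-1}$ on the contour. By Lemma S.1, the average of $w_{\mathbf j}(z)\,v[i_h,\dots,i_m,\mathbf j]$ equals

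$$
n^{m-h}\,\mathbb E_\lambda\operatorname{tr}\big(B\,\Pi_{i_h}A\cdots A\,\Pi_{i_m}\,A D_1(z)\cdots A D_k(z)\big).\tag{S.12}
$$

Let $\Pi^E$ be the spectral projection of $X_s$ for $[E-\delta,E+\delta]$. Each $A$ in (S.12) stands between two matrices supported on orthogonal subspaces of the range of $\Pi^E$. We may thus replace it by $\Pi^E(A-\zeta_E)\Pi^E$. We may also replace $B$ by $\Pi^EB\Pi^E$. The product has rank at most one, so its trace is bounded by the product of the norms. On $\Omega$,

$$
\|\Pi^E(A-\zeta_E)\Pi^E\|\,\|D_t(z)\|\le C\ell^{-C}\delta^{1/7}\le\delta^{1/8},
$$

and off $\Omega$ this quantity is at most $nZ$. Since $\delta^{k/8}\le n^{-r-1}$, we obtain

$$
|v[i_0,\dots,i_m]|\lesssim\delta^{-m}\,\mathbb E_\lambda\big\{Z^{r+2}+(nZ)^{r+k+2}\mathbf 1_{\Omega^c}\big\}.\tag{S.13}
$$

If the nodes have diameter greater than $\delta/2$, order them and use the recursive definition of divided differences. Induction on $m$ gives (S.13) again. Off $\Omega_1$, (S.13) follows from the crude bound. Since $\Omega$ has overwhelming probability, Jensen's inequality now gives (S.8).

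**Step V.** Write $\Lambda_s=\Lambda_s(\xi(s))$. By (S.6), (S.8) and the inequalities of Minkowski and Markov, with overwhelming probability

$$
\int_{j/n}^{(j+1)/n}\Lambda_s\,ds\le L/n\qquad(0\le j<n).\tag{S.14}
$$

We may also assume that $\xi(j/n)$ satisfies (S.7) and the bound of Lemma S.4(b) for each $0\le j<n$.

Put $y=L^{-12}\ge n^{-1/10}$ and $M_0=\lceil yn\rceil$, so that $M_0<|\mathcal I|/2$. We have $\rho_s\le1/\pi$. By (S.2), we also have $\rho_s(I)\gtrsim\min(1,|I|)^{3/2}$ for intervals $I\subset\mathcal E_s$. Counting eigenvalues gives $2y\le\xi_i-\xi_{i+M_0}\lesssim y^{2/3}$ at the times $j/n$, whenever $i,i+M_0\in\mathcal I$. Between these times, each of these coordinates moves by at most $L/n$. Hence

$$
y\le\xi_i(s)-\xi_{i+M_0}(s)\lesssim y^{2/3}\qquad(0\le s\le1,\ \ i,i+M_0\in\mathcal I),\tag{S.15}
$$

and the coordinates indexed by $\mathcal I$ stay in $[-\ell^{-1}-3,3]$.

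We now use Favard's interpolation theorem (de Boor, 1975). It states that data whose divided differences of order $r+1$ are bounded by $\Lambda$ have an interpolant $V$ with $V^{(r)}$ Lipschitz and $\|V^{(r+1)}\|_\infty\le C_r\Lambda$. The construction is explicit, so it gives functions $V_s$, measurable in $s$, with $V_s(\xi_i(s))=\dot\xi_i(s)$ for $i\in\mathcal I$.

For $j\le r$, Rolle's theorem shows that $V_s^{(j)}/j!$ equals a divided difference of the data at some point between the nodes. Descending induction on $j$ gives $|V_s^{(j)}|\lesssim\Lambda_s$ on $[-\ell^{-1}-5,5]$ for $0\le j\le r+1$. After multiplication by a cutoff, these bounds hold on $\mathbb R$.

Solve $\partial_s\Phi_s=V_s\circ\Phi_s$ backward from $\Phi_1=\mathrm{id}$. The Lipschitz constant is integrable in time, so uniqueness gives $\Phi_s(\xi_i(1))=\xi_i(s)$ for $i\in\mathcal I$. Moreover,

$$
\Phi_s'(x)=\exp\Big\{-\int_s^1V_u'(\Phi_u(x))\,du\Big\}.\tag{S.16}
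$$

Restrict $x$ to the convex hull of the $\xi_i(1)$, $i\in\mathcal I$. Every such $x$ lies in an interval $[\xi_{i+M_0}(1),\xi_i(1)]$. By (S.15) and the mean value theorem, $y^{1/3}\lesssim\Phi_s'\lesssim y^{-1/3}$ at some point of this interval.

Suppose $\sup_{u\ge s}\|\Phi_u'\|_\infty\le y^{-1/2}$. Differentiating (S.16) gives $|(\log\Phi_s')'|\lesssim Ly^{-1/2}$. The oscillation of $\log\Phi'_s$ on the interval is then $\lesssim Ly^{-1/2}y^{2/3}=L^{-1}$, and so is at most one. Therefore $y^{1/3}\lesssim\Phi_s'\lesssim y^{-1/3}$ on the whole hull. This strictly improves the supposed bound. By continuity in $s$, it holds for all $s\in[0,1]$, and in particular $L^{-6}\le\Phi_s'\le L^6$.

Differentiating (S.16) $j-1$ times expresses $\Phi_s^{(j)}$ through derivatives of $V_u$ of order at most $j$ and derivatives of $\Phi_u$ of order less than $j$. By induction and (S.14), $|\Phi_s^{(j)}|\le L^{C_r}$ for $1\le j\le r$, with $C_r$ depending only on $r$. Put

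$$
\Psi(x)=\Phi_0\big(\sqrt{N/n}\,x\big).
$$

For $\theta$ small enough in terms of $\epsilon$ and $r$, this function satisfies (3.1). This proves (ii) and (iii). It also proves (i) with $\mu^{(N)}$ in place of $\mu^{(n)}$.

To finish (i), let $A'$ be diagonal with $N$ entries equal to $0$ and $n-N$ entries equal to $-1$. It satisfies (C1) with $\mathsf K=0$. Both $\{1,\dots,N\}$ and $\{1,\dots,n\}$ satisfy (S.3) for $A'$. So the top $M$ eigenvalues of $A'+W$ are a smooth image of the top $M$ eigenvalues of either GOE. Glue the three couplings and compose the maps, inverting one of them. These operations multiply $\epsilon$ by a constant depending only on $r$, so it suffices to start from a smaller $\epsilon$. ∎

### S.1.2 Proof of Theorem 2

Let $\tau=n^{-c'}$ with $c'>0$ small, and put $\sigma=\tau\sqrt n$ and $\ell=\tau^4$. We first extract a Gaussian component by the reverse heat flow of Erdős, Péché, Ramírez, Schlein and Yau (2010).

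For $p=p_{ij}$, $t=(1+\delta_{ij})\tau^2$ and a large integer $h$, put

$$
g_t=\sum_{m<h}\frac{(-t/2)^m}{m!}\,p^{(2m)}.
$$

Let $\phi_t$ be the $\mathcal N(0,t)$ density. Then

$$
\partial_t(\phi_t*g_t)=\frac{(-t/2)^{h-1}}{2(h-1)!}\,\phi_t*p^{(2h)},
$$

so $\|\phi_t*g_t-p\|_1=\mathrm O(t^h)$. By (W2), $g_t\ge0$ on $|x|\le t^{-\gamma}$ for some $\gamma=\gamma(h)>0$. Outside this range, every fixed moment of $|g_t|$ is $\mathrm O(t^h)$.

The normalized positive part of $g_t$ therefore has bounded moments, mean $\mathrm O(t^h)$ and variance $\operatorname{Var}R_{ij}-t+\mathrm O(t^h)$. Let $\widetilde R$ have independent entries with these densities. For large $h$, we have $\|\mathbb E\widetilde R\|\le n^{-1}$, and $R$ can be coupled to equal $\widetilde R+\sigma W$ with probability at least $1-n^{-D-1}$.

Let $H=(\widetilde R-\mathbb E\widetilde R)/\sqrt n$, and let $\rho_n$ be the density defined by its quadratic vector equation. The solution of that equation is uniformly bounded, by the criterion for piecewise regular profiles in Ajanki, Erdős and Krüger (2019, Theorem 6.1 and Remark 6.2). The criterion uses only bounds on the variances and the normalized $\ell^2$ distances between rows of the variance profile. Those distances differ from the ones for $f$ by $\mathrm O(n^{-1/2})$.

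Ajanki, Erdős and Krüger (2017, Theorem 4.1 and Corollary 1.10) then give the following facts.

- The density $\rho_n$ is symmetric and uniformly $1/3$-Hölder.
- Its right endpoint $E_n\le2\sqrt{\sup f}+\mathrm o(1)$ satisfies $\rho_n(E_n-y)\ge c_*\sqrt y$ for $0\le y\le c_*$, with $c_*>0$ fixed.
- With overwhelming probability, $\|H\|\le E_n+n^{-1/2}$, and every interval $I$ contains $n\rho_n(I)+\mathrm O(n^{1/4})$ eigenvalues of $H$.

Consider $\widetilde A=P+\widetilde R$, and let $N=n-\mathsf K-\mathsf K'$. By Weyl's inequalities and (W3), its eigenvalues with indices $\mathsf K+1,\dots,\mathsf K+N$ have modulus at most $\sqrt nE_n+2$. All the others are separated from these by at least a constant times $\sqrt n$, which exceeds $10\sigma$. The band has length $\mathrm O(\sqrt n)\le\sigma/\ell$.

Adding $P$ changes the number of eigenvalues in an interval by at most $2n^{1-\kappa}$. For $c'$ small, the number of eigenvalues of $\widetilde A/\sqrt n$ in $[E_n-\ell\tau/2,E_n]$ is thus at least a constant times $n(\ell\tau)^{3/2}\gg n\ell^2$. Hence $\widetilde A$ satisfies (C1).

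The moments of $\rho_n$ converge to those of $\rho_f$. By equicontinuity, $\rho_n\to\rho_f$ uniformly. The lower bound at the edge then forces $E_n\to\max\operatorname{supp}\rho_f$. If $\{\rho_f>0\}$ is an interval, it follows that $\rho_n(x)$ is at least a constant times $\sqrt{E_n-|x|}$ on $[-E_n,E_n]$. The same count now shows that every point of the band is crowded, so (C2) holds.

Apply Theorem 1 conditionally on $\widetilde A$, with $\epsilon/2$ in place of $\epsilon$, and multiply $\Psi$ by $\tau$. For $c'$ small, $\tau\ge n^{-\epsilon/2}$ and $M\ge n^{1-\epsilon}$. Both claims follow. ∎

### S.1.3 Proof of Theorem 3

Apply Theorem 1(i) with $r=2$ and with $\epsilon/3$ in place of $\epsilon$. Write $\mu_i=\mu_i^{(n)}$. By eigenvalue rigidity (Erdős, Yau and Yin, 2012), with overwhelming probability

$$
\mu_1-\mu_{\mathsf m}\le n^{\epsilon/3}(\mathsf m/n)^{2/3},\qquad\max_i(\mu_i-\mu_{i+1})\le n^{-2/3+\epsilon/3}.
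$$

If $\mathsf K=\mathsf K_0$, the mean value theorem gives $\mathbb T_\sigma=\mathbb T_W\,\Psi'(x)/\Psi'(x')$ for some $x,x'\in[\mu_{\mathsf m},\mu_1]$. Since $|(\log\Psi')'|\le n^{2\epsilon/3}$, we get $|\log(\mathbb T_\sigma/\mathbb T_W)|\le\Delta$. This proves (i).

Suppose $\mathsf K_0<\mathsf K\le\mathsf K_{\max}$. When $\|W\|\le3$, the numerator of $\mathbb T_\sigma$ is at least $10\sigma-2\sigma\|W\|\ge4\sigma$. The denominator is a gap between two of the first $\mathsf m$ non-outlier eigenvalues, so it is at most $\sigma n^{-2/3+2\epsilon/3}$. This proves (ii). ∎

### S.1.4 Proof of Corollary 1

By (b), choose $y>0$ such that $\ell=2y/\tau\le1/3$ and $\nu([E_+-y,E_+])\ge7\ell^2$. Weyl's inequalities give $a_{\mathsf K+1}\le\lambda_1(R)$ and $a_{\mathsf K}\ge\lambda_{\mathsf K}(P)-\|R\|$. So with probability tending to one,

$$
a_{\mathsf K}-a_{\mathsf K+1}\ge10\sigma,\qquad a_{\mathsf K+1}\le(E_++y/2)\sqrt d.
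$$

By (a) and the rank assumption, with probability tending to one at least $\mathsf K+6\ell^2n$ eigenvalues of $A$ exceed $(E_+-3y/2)\sqrt d$. On these events (C1) holds.

Now apply Theorem 3 conditionally on $A$, with $\epsilon=1/2$. For fixed $\mathsf m$, the variable $\log\mathbb T_W$ has a continuous limit law, since the top $\mathsf m$ points of the Airy$_1$ process have a joint density. Both conclusions follow. ∎

### S.1.5 Supporting lemmas

**Lemma S.1.** *Let $A,B$ be real symmetric and let $\lambda$ have distinct coordinates. Define $\mathbb E_\lambda$ by (S.5) with $A$ in place of $A_s$. Put $\Pi_i=u_iu_i^\top$ and $v_i=\mathbb E_\lambda\operatorname{tr}(B\Pi_i)$. Then for distinct indices,*

$$
v[i_0,\dots,i_m]=n^m\,\mathbb E_\lambda\operatorname{tr}(B\,\Pi_{i_0}A\,\Pi_{i_1}\cdots A\,\Pi_{i_m}).
$$

*Proof.* Haar measure is invariant under the rotation with $\dot u_i=u_j$ and $\dot u_j=-u_i$. Along this rotation, the exponent in (S.5) has derivative $n(\lambda_i-\lambda_j)u_i^\top Au_j$.

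Let $G$ be a matrix depending only on the other eigenvectors. The function $u_j^\top Gu_i$ has derivative $u_j^\top Gu_j-u_i^\top Gu_i$. Integration by parts gives

$$
\frac{\mathbb E_\lambda\operatorname{tr}(G\Pi_i)-\mathbb E_\lambda\operatorname{tr}(G\Pi_j)}{\lambda_i-\lambda_j}=n\,\mathbb E_\lambda\operatorname{tr}(G\,\Pi_iA\,\Pi_j).
$$

Take $i=i_{m-1}$, $j=i_m$ and $G=B\,\Pi_{i_0}A\cdots\Pi_{i_{m-2}}A$, with $G=B$ when $m=1$. This is the recursion for divided differences, and the claim follows by induction. ∎

**Lemma S.2.** *Let $\sigma=1$. Suppose that $A$ has no eigenvalue in $(0,10)$ and that $0$ is crowded.*

*(a) There is a regular interval $\mathcal E\subset[-1,2]$ such that $\rho(\mathcal E)\ge\ell^4/5$ and $\rho=0$ on $(\max\mathcal E,8)$.*

*(b) Let $a_-\in[-\ell^{-1},0]$. Suppose also that every point of $[a_-,0]$ is crowded and that $A$ has no eigenvalue in $(a_--10,a_-)$. Then $\operatorname{supp}\rho\cap(a_--8,8)$ is a regular interval.*

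*Proof.* If $\omega$ is within $\ell$ of a crowded point, then $\langle(b^2+\ell^2)^{-1}\rangle\ge6/5$, so $\beta>\ell$. Wherever $\beta\ge\ell$, all the conditions in (S.2) hold. Also, $\beta=0$ for $\omega\in[1,9]$.

Suppose $\omega\in[0,1]$ and $0<\beta\le\ell$. Then $\omega>\ell$, so $\|q\|\le\ell^{-2}$. The positive eigenvalues of $A$ have $b\ge9$. They contribute at most $1/81$ to $\langle q\rangle=1$ and at most $9^{-3}$ to $c_1$. The other eigenvalues have $b\le-\beta$, and hence $bq^2\le-q^{3/2}/\sqrt2$. By Jensen's inequality,

$$
c_1\le9^{-3}-2^{-1/2}(80/81)^{3/2}\le-\tfrac12.
$$

Thus $1/4\le\Gamma\le\ell^{-2}$, and (S.1) gives $d\beta^2/dE\le-\ell^2/2$.

Consequently, as $\omega$ increases from $0$, the function $\beta$ first stays above $\ell$. It then decreases to zero at some $\omega_+\le1$ and remains zero on $[\omega_+,9]$. The conditions (S.2) hold on $\mathcal E=[E(0),E(\omega_+)]$, at the right endpoint by continuity. Also, $E(9)\ge8$.

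On $\mathcal E$, the function $\beta^2$ is $\ell^{-1}$-Lipschitz and starts above $\ell^2$. So $\mathcal E$ has length at least $\ell^3$, and

$$
\rho(\mathcal E)\ge\frac1\pi\int_0^{\ell^3}\sqrt{\ell^2-y/\ell}\,dy\ge\ell^4/5.
$$

This proves (a). In (b), $\beta>\ell$ for $\omega\in[a_-,0]$, and the reflected argument applies to the left of $a_-$. ∎

We next introduce a free model. Let $W^\circ$ be $W$ with its diagonal divided by $\sqrt2$. Write $W^\circ=\sum_eg_eW_e$, where $e$ runs over the pairs $i\le j$ and the $g_e$ are independent standard Gaussians. Let $l_e$ be the creation operators on the full Fock space, so that $l_e^*l_{e'}=\delta_{ee'}$. Put

$$
S=\sum_eW_e\otimes l_e,\qquad\mathbf x=A+S+S^*,
$$

where matrices act on the first tensor factor. For every diagonal matrix $D$,

$$
S^*DS=\sum_eW_eDW_e=\langle D\rangle.\tag{S.17}
$$

In particular, $S$ is an isometry. Under the standard faithful trace, $S+S^*$ is a semicircular element free from the diagonal matrices. So $\mathbf x$ has distribution $\rho$ and spectrum $\operatorname{supp}\rho$.

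**Lemma S.3.** *Let $E$ belong to a regular interval for $A$, and put $\varepsilon_E=\delta^{1/7}(\beta_E+\sqrt\delta)$. For large $n$,*

$$
\pm(A-\zeta_E)\le\tfrac12\varepsilon_E\big\{1+(\mathbf x-E)^2/\delta^2\big\}.
$$

*Proof.* Put $H=b+S$ and $F=1+q(bS+SH)$. Use (S.17), together with $\langle q\rangle=1$, $\langle b^2q\rangle=1-\beta^2$ and $H^*H=b^2+bS+S^*b+1$. Expanding gives

$$
F^*q^{-1}F=2H^*H+SH+H^*S^*+\langle bq\rangle(H+H^*).
$$

Since $\mathbf x-E=H^*+S+\langle bq\rangle$, this says that

$$
F^*q^{-1}F=(\mathbf x-E)H+H^*(\mathbf x-E).\tag{S.18}
$$

All these operators are real, so it suffices to test the inequality on a real unit vector $\psi$. Set

$$
\phi=(\mathbf x-E)\psi,\qquad h=H\psi,\qquad f=F\psi,\qquad\eta=\|q^{-1/2}f\|,
$$

and put $Q_1=(\psi,h)$ and $Q_2=\|h\|^2-\beta^2$. Then

$$
(\psi,(A-\zeta_E)\psi)=(\psi,b\psi)-\langle bq\rangle=2Q_1-(\psi,\phi).\tag{S.19}
$$

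We have $\|h\|\le\|\phi\|+2$. If $\|\phi\|\ge1$, then (S.19) is at most $7\|\phi\|$ in modulus, which suffices. Assume from now on that $\|\phi\|\le1$. By (S.18), $\eta^2=2(h,\phi)\le6$.

Let $g=\psi-f=-q(bS\psi+Sh)$. By (S.17),

$$
\|g\|^2=c_2+2c_1Q_1+c_0\|h\|^2,\qquad(g,bg)=c_3+2c_2Q_1+c_1\|h\|^2.
$$

Use $c_2+\beta^2c_0=1$, $c_3+\beta^2c_1=\langle bq\rangle$ and (S.19) to rewrite these identities as

$$
\begin{aligned}
2c_1Q_1+c_0Q_2&=\|g\|^2-\|\psi\|^2,\\
-2\beta^2c_0Q_1+c_1Q_2&=(g,bg)-(\psi,b\psi)-(\psi,\phi).
\end{aligned}
$$

Since $\|f\|\le\eta/\ell$ and $\|bf\|\le\eta$, both right sides are $\lesssim\eta+\|\phi\|$ in modulus. The system has determinant $2\Gamma\ge2\ell^2$, and its coefficients are at most $2\ell^{-2}$ in modulus. Hence $|Q_1|+|Q_2|\lesssim\eta+\|\phi\|$. It follows that

$$
\eta^4\le4\|\phi\|^2(\beta^2+Q_2)\lesssim\|\phi\|^2(\beta^2+\eta+\|\phi\|),
$$

and so $\eta\lesssim\sqrt{\beta\|\phi\|}+\|\phi\|^{2/3}$. By (S.19),

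$$
|(\psi,(A-\zeta_E)\psi)|\lesssim\big(\sqrt{\beta\delta}+\delta^{2/3}\big)\big(1+\|\phi\|^2/\delta^2\big).
$$

Finally, $\sqrt{\beta\delta}+\delta^{2/3}\le2\delta^{1/6}(\beta+\sqrt\delta)$, and the implicit factor is at most $\delta^{-1/100}$. ∎

**Lemma S.4.** *Let $A$ be real diagonal and $X=A+W$. With overwhelming probability, uniformly in $A$, the following hold.*

*(a) $\|W\|\le3$, and every eigenvalue of $X$ is within $n^{-1/5}$ of $\operatorname{supp}\rho$.*

*(b) $|n^{-1}\#\{i:\lambda_i(X)\in I\}-\rho(I)|\le n^{-1/7}$ for all intervals $I\subset[-\ell^{-1}-5,5]$.*

*(c) Let $\mathcal G$ be a deterministic set of at most $n$ points of a regular interval. Let $\Pi^E$ be the spectral projection of $X$ for $[E-\delta,E+\delta]$. Then $\|\Pi^E(A-\zeta_E)\Pi^E\|\le2\varepsilon_E$ for all $E\in\mathcal G$.*

*Proof.* We use Corollary 2.9 and Theorem 2.10 of Bandeira, Boedihardjo and van Handel (2023), in the following special case. Let $Y=Y_0+\sum_eg_eY_e$ be self-adjoint of dimension at most $2n$. Assume that $\|\sum_eY_e^2\|\le1$ and that the covariance matrix of the entries of $Y$ has norm at most $4/n$. Put $Y_{\rm free}=Y_0\otimes1+\sum_eY_e\otimes(l_e+l_e^*)$. Then, with absolute constants and for every $Y_0$:

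- With probability at least $1-e^{-\sqrt n}$, the spectrum of $Y$ lies within $Cn^{-1/4}(\log n)^{3/4}$ of that of $Y_{\rm free}$.
- The expected normalized trace of $\chi(Y)$ differs from the trace of $\chi(Y_{\rm free})$ by at most $Cn^{-1}\|\chi\|_{W^{6,1}}$.

With overwhelming probability, $\|W-W^\circ\|\le n^{-1/3}$. Applying the first statement to $W^\circ$ and to $A+W^\circ$ gives (a).

For (b), bound the indicator of $I$ above and below by smooth cutoffs $\chi$ with transitions of width $n^{-1/6}$ and endpoints in $n^{-1/6}\mathbb Z$. There are polynomially many of these. They satisfy $\|\chi\|_{W^{6,1}}=\mathrm O(n^{5/6})$ and $\|\chi'\|_\infty=\mathrm O(n^{1/6})$. The second statement, Gaussian concentration and the bound on $W-W^\circ$ give

$$
n^{-1}\operatorname{tr}\chi(X)=\int\chi\,d\rho+\mathrm O(n^{-1/6})
$$

for all of them. Since $\rho\le1/\pi$, (b) follows.

For (c), fix $E\in\mathcal G$ and a sign. Put $C_E=\pm(A-\zeta_E)/\varepsilon_E$, $G=(X-E)/\delta$ and $\mathbf g=(\mathbf x-E)/\delta$. For $t\ge1$, consider

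$$
\mathcal M_t=\begin{pmatrix}t-C_E&G\\G&-1\end{pmatrix}.
$$

By Lemma S.3, $\mathbf z=t-C_E+\mathbf g^2\ge(1+\mathbf g^2)/2$. So the free version of $\mathcal M_t$ has the inverse

$$
\begin{pmatrix}1\\\mathbf g\end{pmatrix}\mathbf z^{-1}\begin{pmatrix}1&\mathbf g\end{pmatrix}-\begin{pmatrix}0&0\\0&1\end{pmatrix},
$$

whose norm is at most $3$. Apply the first statement to $\delta\mathcal M_t$ with $W^\circ$ in place of $W$, and then restore $W$. Since $\delta\gg n^{-1/5}$, with overwhelming probability $\|\mathcal M_t^{-1}\|\le4$ for all $t\in\frac14\mathbb Z\cap[1,n]$.

The upper left block of $\mathcal M_t^{-1}$ is $(t-C_E+G^2)^{-1}$. Hence $G^2-C_E$ has no eigenvalue in $[-n,-1]$.

On the other hand, $A-\zeta_E=\delta G-W+(E-\zeta_E)$, with $|E-\zeta_E|\le2$ and $\varepsilon_E\ge\delta$. So $C_E\le|G|+5/\delta$, and $G^2-C_E>-n$. We conclude that $C_E\le1+G^2$. Compressing by $\Pi^E$ gives $\Pi^EC_E\Pi^E\le2$. A union bound over $E\in\mathcal G$ and both signs proves (c). ∎
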